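\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Val}{\mathrm{Val}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Model Collapse in Finite Time:\\ The Case of Self-Tuned Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of model collapse usually fix the hyperparameters of every generation in advance. In practice each generation tunes them on held-out data, which is as synthetic as its training data. We solve this closed loop for kernel ridge regression with eigenvalues $j^{-\beta}$ and $T$ training samples per generation. Although every generation is asymptotically optimally tuned for the data it sees, generation $n$ has the test error of only $T/n^{2+1/\beta}$ real samples. On the scale of $T^{\beta/(2\beta+1)}$ generations the chain follows an explicit nonlinear flow, which reaches the zero function at a finite time that we compute exactly. Fresh unmarked real labels keep the chain consistent if and only if their number per generation is much larger than $T^{(\beta+1)/(2\beta+1)}$, and we identify the equilibrium at this threshold. Finally, validating one shrinkage factor per octave of the spectrum restores the effective sample size $T/n$, with no knowledge of $n$. The results hold for Gaussian design and for a class of non-Gaussian kernel models that includes neural tangent kernels on the sphere.
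\end{abstract}

\section{Introduction}

When models are repeatedly trained on the output of their predecessors, their quality decays. This effect is known as \emph{model collapse} \citep{shumailov,alemohammad}. \citet{dfk} gave it a quantitative form in Gaussian regression. In their chain, each generation is a least-squares fit to noisy labels from the previous one, and a single ridge regression is fitted at the end. Under power-law conditions they show that the penalty which is right for real data is wrong for synthetic data. With a corrected penalty, which depends on the number $n$ of past generations, a chain with $T$ samples per generation has the error rate of $T/n$ real samples.

A learner who collects data from the web does not know $n$. It holds out part of its data, picks the penalty that predicts this part best, and releases the resulting model. That model then labels the data of the next learner. The penalty is therefore a state variable of the chain: it shapes the next teacher, and the teacher determines the next penalty. We ask what this feedback does.

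We find that it accelerates collapse. Validation charges a learner only for departing from its teacher. Each student is smoother than its teacher, so its own student finds stronger regularization cheap, and all the resulting biases point in the same direction.

\paragraph{Summary of Main Contributions.}
We study kernel ridge regression with capacity exponent $\beta$ and source exponent $r$, for which the error rate on real data is $T^{-c}$ with $c=2\beta r/(2\beta r+1)$. Each label is real with probability $p$ and synthetic otherwise, and has noise variance $\sigma^2$. Put
\begin{equation}\label{eq:N}
N:=(T/\sigma^2)^{\beta/(2\beta+1)} .
\end{equation}

\textit{(1) A Scaling Law for the Closed Loop.} Theorem~\ref{thm:law} gives matching upper and lower bounds,
\begin{equation}\label{eq:intro}
E_{test}(f_n)\asymp\min\Big\{1,\ \Big(\frac{\sigma^2\min(n,1/p)^{2+1/\beta}}{T}\Big)^{c}\Big\},
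\end{equation}
uniformly in $p$ and over polynomially many generations. Without real data the chain lasts for about $N\ll\sqrt T$ generations, whatever the value of $r$.

\textit{(2) Extinction at an Explicit Generation.} Theorem~\ref{thm:flow} finds the limit of the whole trajectory on the time scale $N$. The limit vanishes from generation $\tau_\star N$ onwards, where $\tau_\star<\infty$ is a one-dimensional integral determined by the kernel and the target.

\textit{(3) The Threshold for Real Data.} The critical real fraction is $p\asymp1/N$. Below it, the chain goes extinct at the same time as with no real data at all. In particular, $\sqrt T$ fresh real labels in every generation have no effect in the limit. Theorem~\ref{thm:real} gives the exact equilibrium at the threshold.

\textit{(4) A Remedy That Does Not Need $n$.} Theorem~\ref{thm:cure} shows that a learner which validates $O(\log T)$ shrinkage factors in place of one penalty has error $O((n/T)^c)$ for nearly $T$ generations.

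\section{Review of Literature}

\paragraph{Model Collapse.}
Our data model and power-law conditions follow \citet{dfk}. Later work studies accumulation of past data \citep{gerstgrasser,dey}, mixing with fresh real data \citep{bertrand,he,wang,turgeman}, a single round of training on a contaminated sample \citep{strong}, and minimax bounds for discrete distributions \citep{kanabar}. \citet{xu} show that biased estimators need faster growth of the sample size than unbiased ones. Here the size of the bias is itself an outcome of the dynamics. Closest in setting, \citet{garg} compute the long-run risk of iterated ridge regression with fresh real labels in the proportional regime. Their penalty is the same in every generation. To our knowledge, no earlier work determines the error of a self-consuming chain whose regularization is selected by validation on the chain's own data.

\paragraph{Self-Distillation.}
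The nearest precursor of our mechanism is due to \citet{mobahi}. They refit a kernel model to its own predictions on a fixed sample, without new noise, and choose each penalty to meet a prescribed training error. They show that the filters multiply, that regularization is amplified, and that the solution eventually becomes zero. They bound the number of surviving rounds from below using the condition number of the Gram matrix. In our chain there is no prescribed tolerance. Fresh noise and validation set the amount of shrinkage, and we obtain sharp test errors and the exact lifetime. \citet{borup} show that self-distillation with a fixed penalty $\lambda$ and weight $p$ on the true labels converges to ridge regression with penalty $\lambda/p$. Theorem~\ref{thm:real} has an equilibrium of this form, and its content is the value of $\lambda$ that the chain selects. When the tuning has access to real labels, repeated distillation can improve the model \citep{pareek,dang}.

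\paragraph{Kernel Ridge Regression and Its Tuning.}
Rates for one generation under source and capacity conditions are classical \citep{caponnetto,fischer,cui}. So is the asymptotic optimality of data-driven tuning on real data \citep{li}. Our one-generation estimate (Lemma~\ref{lm:one}) adapts the standard operator argument behind these rates to a random teacher. The learner in Section~\ref{sec:cure} is a sample-splitting version of blockwise Stein shrinkage \citep{dj,cavalier}. What we add is its analysis under iteration.

\section{Theoretical Setup}\label{sec:setup}

\textbf{Notations.}
Inputs have law $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The kernel is $\sum_{j\ge1}z_j^{-1}\phi_j(x)\phi_j(x')$, with $(\phi_j)$ orthonormal and $0<z_1\le z_2\le\cdots$. We identify a function in the closed span of the $\phi_j$ with its sequence of coefficients. A \emph{filter} is a function $w(z)$, which acts by multiplying the $j$th coefficient by $w(z_j)$. We write $\tr w=\sum_jw(z_j)$, and inequalities between filters are meant for $z\ge z_1$. The RKHS norm is $\|z^{1/2}f\|$, and the population ridge filter is
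\[
s_\lambda(z):=(1+\lambda z)^{-1}.
\]
All limits are as $T\to\infty$. An event holds \emph{with overwhelming probability} if its complement has probability $O(T^{-k})$ for every $k$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel, $\mu$, the target, $\sigma$ and the fixed exponents below. They never depend on $T$, $p$, $\lambda$ or the generation.

\medskip\noindent\textbf{Data Distribution.}
Fix $\sigma>0$. Under $P_f$, the input is $x\sim\mu$ and the label is $y=f(x)+\epsilon$, with independent noise $\epsilon\sim N(0,\sigma^2)$. Real data comes from $P_{f_0}$, where $f_0=\sum_j\theta_j\phi_j\ne0$. The test error is $E_{test}(f):=\|f-f_0\|^2$. We assume throughout that, for some $\beta>1$ and $r\in(0,1]$, the following hold.
\begin{mdframed}
\textbf{(Capacity)} $z_j/j^\beta\to1$ as $j\to\infty$.

\noindent\textbf{(Source)} $\sum_{j:\,z_j\le z}z_j^2\theta_j^2\lesssim z^{2-2r}$ for large $z$.

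\noindent\textbf{(Design)} For every $q<\infty$, we have $f_0\in L^q(\mu)$ and $\big\|\sum_{j\le J}\phi_j^2\big\|_{L^q}\le C_qJ$ for all $J$.
\end{mdframed}
The limit $1$ in the capacity condition is a normalization of the kernel. The source condition follows from the usual one, $\|z^rf_0\|<\infty$. We call it \emph{sharp} if it holds with $\asymp$. This is the case when $\theta_j^2\asymp j^{-1-2\beta r}$ with $r<1$, and with $r=1$ when $\|zf_0\|<\infty$.

The design condition holds if the $\phi_j(x)$ are independent standard Gaussians, which is the model of \citet{dfk} in infinite dimension. For bounded $f_0$, it also holds for translation-invariant kernels on a torus and dot-product kernels on a sphere, with uniform inputs. In both cases the sum of $\phi_j^2$ over an eigenspace is constant. The ReLU neural tangent kernel on $\mathbb S^{d-1}$ is an example, with $\beta=d/(d-1)$ \citep{bietti}.

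We use the abbreviations
\[
a:=\frac1\beta,\qquad \gamma:=\frac1{2+a},\qquad \ell:=\frac1{2r+a},\qquad c:=2r\ell,\qquad \eta:=\frac{\sigma^2}{T}.
\]
Thus $N=\eta^{-\gamma}$, and $T^{-\ell}$ is the classical choice of penalty on real data.

\medskip\noindent\textbf{The Self-Tuned Chain.}
Fix $L\in(\ell,\beta)$ and a horizon exponent $D\ge1$. Let $\mathcal G\subset[T^{-L},1]$ be a grid of at most $T$ penalties. It contains both endpoints, and the largest ratio of consecutive points tends to $1$. The real fraction $p\in[0,1]$ may depend on $T$.
\begin{mdframed}
\textbf{From $f_m$ to $f_{m+1}$, for $m=0,1,2,\dots$}

Draw a training set $(x_i,y_i)_{i\le T}$ and a validation set $(x_i',y_i')_{i\le T}$, all iid from $(1-p)P_{f_m}+pP_{f_0}$. The learner is not told which labels are real. For $\lambda\in\mathcal G$, compute
\[
\widehat f_{m,\lambda}:=\arg\min_f\ \frac1T\sum_i(y_i-f(x_i))^2+\lambda\|z^{1/2}f\|^2,\qquad
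\Val_m(\lambda):=\frac1T\sum_i\big(y_i'-\widehat f_{m,\lambda}(x_i')\big)^2 .
\]
Let $\lambda_m$ minimize $\Val_m$ over $\mathcal G$, and set $f_{m+1}:=\widehat f_{m,\lambda_m}$.
\end{mdframed}
In particular, $f_1$ is trained and tuned on real data only.

\section{Test Error of the Self-Tuned Chain}

The theorems of this section are proved in Appendices~\ref{app:law} and~\ref{app:limit}.

\subsection{Warm-up: Where the Exponent Comes From}

The following calculation is only a guide. Take $p=0$, and suppose that $n$ generations have used penalties of order $\lambda$. The signal has been multiplied by about $e^{-Kz}$ with $K=n\lambda$, so it lies at distance $K^r$ from $f_0$. One more generation moves it by a further $K^r/n$. Validation sees only this increment, and balances its square against the variance $\eta\lambda^{-a}$ of one fit:
\[
K^{2r}/n^2\approx\eta\,(K/n)^{-a},\qquad\text{that is,}\qquad K^{2r}\approx(\eta\,n^{2+a})^c .
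\]

This leaves out the noise that the teacher has inherited from earlier generations. Validation treats that noise as signal, and it contributes at the same order as the two terms above. Small penalties preserve noise, and preserved noise favors small penalties, so the chain could conceivably drift towards interpolation. The main work is to rule this out and to compute the effect of the inherited noise exactly, although each penalty depends on all earlier noise.

\subsection{Main Result I: The Scaling Law}

\begin{theorem}\label{thm:law}
With overwhelming probability, simultaneously for all $1\le n\le T^D$,
\[
E_{test}(f_n)\lesssim\min\Big\{1,\ \big(\eta\,\min(n,1/p)^{2+1/\beta}\big)^{c}\Big\}.
\]
If the source condition is sharp, the reverse inequality holds as well.
\end{theorem}

For $n=1$ this is the classical rate. For $p=0$, a chain that is to remain accurate for $n$ generations needs $T\gg n^{2+1/\beta}$ samples in each of them.

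\begin{remark}
The proofs in this section use the choice of $\lambda_m$ only through the oracle inequality \eqref{eq:oracle}. That inequality also holds if $\lambda_m$ minimizes the exact prediction error on the current mixture. An infinite validation set would therefore change none of Theorems~\ref{thm:law}, \ref{thm:flow} and~\ref{thm:real}.
\end{remark}

\subsection{Main Result II: Extinction at an Explicit Generation}

Define
\begin{equation}\label{eq:clock}
C_\beta:=\frac{\pi a}{\sin\pi a}\,(1+a-2^a)>0,\qquad
\mathcal T(K):=\int_0^K\Big(\frac1{C_\beta}\sum_jz_j^2e^{-2uz_j}\theta_j^2\Big)^{\gamma}\mathrm du,\qquad
\tau_\star:=\mathcal T(\infty).
\end{equation}
The integrand is $O(u^{-2\gamma})$ near zero, where $2\gamma<1$, and it decays exponentially at infinity. Hence $\tau_\star<\infty$. Define a continuous path in $L^2(\mu)$ by
\[
f^\infty(\mathcal T(K)):=e^{-Kz}f_0\quad(0\le K<\infty),\qquad f^\infty(\tau):=0\quad(\tau\ge\tau_\star).
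\]

\begin{theorem}\label{thm:flow}
If $pN\to0$, and in particular if $p=0$, then
\[
\max_{n\le T^D}\big\|f_n-f^\infty(n/N)\big\|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

Sharpness of the source condition is not needed here. On $(0,\tau_\star)$ the path is nonzero and solves
\[
\partial_\tau f=-\big(C_\beta/\|zf\|^2\big)^{\gamma}\,zf .
\]
This is a heat equation whose diffusivity grows as the solution becomes smoother, which is why it reaches zero in finite time.

\paragraph{Example: A Single Mode.} If $f_0=\theta_j\phi_j$, then
\[
f^\infty(\tau)=(1-\tau/\tau_\star)_+^{1+1/(2\beta)}f_0,\qquad \tau_\star=\frac{(z_j^2\theta_j^2/C_\beta)^\gamma}{2\gamma z_j}.
\]
For $\beta=2$ and $z_j=\theta_j=1$, the lifetime is asymptotically about $2.79\,(T/\sigma^2)^{2/5}$ generations.

\paragraph{Example: A Rough Target.} Take $(\beta,r)=(1.65,0.097)$, the exponents that \citet{dfk} use for the RBF kernel on MNIST. The first generation selects a penalty of order $T^{-1.25}$. The feedback raises it to order $T^{-0.38}$, and the chain is extinct after order $T^{0.38}$ generations.

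\subsection{Main Result III: How Much Real Data Is Needed}

If $pN\to\infty$, Theorem~\ref{thm:law} shows that the error tends to zero uniformly over the horizon. If $pN\to0$, Theorem~\ref{thm:flow} shows that the model tends to zero. The next result covers the remaining case.

\begin{theorem}\label{thm:real}
Suppose that $pN\to\varpi\in(0,\infty)$. Let $K_\varpi$ be the unique positive solution of
\begin{equation}\label{eq:fixed}
K^{1/\beta}\,\|f_0-s_Kf_0\|^2=C_\beta\,\varpi^{-(2+1/\beta)} .
\end{equation}
If $n\le T^D$ and $n/N\to\infty$, then $\|f_n-s_{K_\varpi}f_0\|\to0$ in probability.
\end{theorem}

The critical number of real labels per generation is thus $T/N\asymp T^{(\beta+1)/(2\beta+1)}$, which lies between $T^{1/2}$ and $T^{2/3}$. If those labels could be identified, a single generation's supply would give a consistent estimate. Inside the self-tuned chain they leave a bias of constant order.

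\section{Mitigating Collapse by Octave-wise Validation}\label{sec:cure}

A ridge learner that wants to suppress noise at high frequencies must also shrink the low frequencies. That shrinkage costs little in one generation, but it accumulates. The remedy is to let validation treat different frequency bands separately.

The $k$th \emph{octave} $f^{(k)}$ of $f$ consists of the coefficients with $2^k\le j<2^{k+1}$. Let $J$ be the largest integer of the form $2^k-1$ with $J\le T^{L/\beta}$.
\begin{mdframed}
\textbf{Octave-wise Learner.} Regress the labels on $\phi_1,\dots,\phi_J$ by least squares. Let $u$ be the fit on the training set and $u'$ the fit on the validation set. In each octave, output the multiple of $u^{(k)}$ that is closest to $u'^{(k)}$:
\[
f_{m+1}^{(k)}:=\frac{\langle u^{(k)},u'^{(k)}\rangle}{\|u^{(k)}\|^2}\,u^{(k)} .
\]
\end{mdframed}
This learner needs the eigenfunctions, which depend only on the kernel and the input distribution. It does not use $n$ or $\sigma$, and $r$ enters only through the standing condition $L>\ell$.

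\begin{theorem}\label{thm:cure}
Let $p=0$, and let every generation use the octave-wise learner. With overwhelming probability over the inputs, for all $1\le n\le T$,
\[
\E\big[E_{test}(f_n)\mid\text{inputs}\big]\lesssim(n\eta)^c+n\eta\log T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cure}. The first term dominates for $n\le T/(\log T)^{2\beta r+1}$. It is the rate that \citet{dfk} obtain for one final model whose penalty is set using $n$ and $r$. Here every model in the chain attains it. At generation $\tau_\star N$, where self-tuned ridge has lost the entire signal, the error is still $O(T^{-(1-\gamma)c})$.

\section{Concluding Remarks}

The speed of model collapse depends on how hyperparameters are chosen. Two learners with the same data budget and the same error rate on real data can have lifetimes of order $T^{\beta/(2\beta+1)}$ and at least nearly $T$. The validation scores of the first learner give no warning: its excess prediction error on its own data tends to zero in every generation, including those in which the signal disappears.

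Our results are asymptotic and we report no experiments. They cover polynomial horizons, real inputs and a fixed level of label noise. We do not claim that the rate in Theorem~\ref{thm:cure} is optimal among all learners. The corresponding law for early stopping by validation, and for networks that learn their features, is left open.

\begin{thebibliography}{99}\small

\bibitem[Alemohammad et~al.(2023)]{alemohammad}
Alemohammad, S., et al. Self-consuming generative models go MAD. arXiv:2307.01850, 2023.

\bibitem[Bertrand et~al.(2023)]{bertrand}
Bertrand, Q., Bose, A.~J., Duplessis, A., Jiralerspong, M., and Gidel, G. On the stability of iterative retraining of generative models on their own data. arXiv:2310.00429, 2023.

\bibitem[Bietti \& Bach(2021)]{bietti}
Bietti, A. and Bach, F. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.

\bibitem[Borup \& Andersen(2021)]{borup}
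Borup, K. and Andersen, L.~N. Even your teacher needs guidance: Ground-truth targets dampen regularization imposed by self-distillation. arXiv:2102.13088, 2021.

\bibitem[Caponnetto \& De~Vito(2007)]{caponnetto}
Caponnetto, A. and De~Vito, E. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Cavalier \& Tsybakov(2001)]{cavalier}
Cavalier, L. and Tsybakov, A.~B. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Mathematical Methods of Statistics}, 10:247--282, 2001.

\bibitem[Cui et~al.(2022)]{cui}
Cui, H., Loureiro, B., Krzakala, F., and Zdeborov\'a, L. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. \emph{J. Stat. Mech.}, 114004, 2022.

\bibitem[Dang et~al.(2026)]{dang}
Dang, H., Patil, P., and Rinaldo, A. Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.

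\bibitem[Dey \& Donoho(2024)]{dey}
Dey, A. and Donoho, D. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.

\bibitem[Dohmatob et~al.(2024a)]{dfk}
Dohmatob, E., Feng, Y., and Kempe, J. Model collapse demystified: The case of regression. arXiv:2402.07712, 2024a.

\bibitem[Dohmatob et~al.(2024b)]{strong}
Dohmatob, E., Feng, Y., Subramonian, A., and Kempe, J. Strong model collapse. arXiv:2410.04840, 2024b.

\bibitem[Donoho \& Johnstone(1995)]{dj}
Donoho, D.~L. and Johnstone, I.~M. Adapting to unknown smoothness via wavelet shrinkage. \emph{JASA}, 90:1200--1224, 1995.

\bibitem[Fischer \& Steinwart(2020)]{fischer}
Fischer, S. and Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR}, 21, 2020.

\bibitem[Garg et~al.(2025)]{garg}
Garg, A., Bhattacharya, S., and Sur, P. Preventing model collapse under overparametrization: Optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341, 2025.

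\bibitem[Gerstgrasser et~al.(2024)]{gerstgrasser}
Gerstgrasser, M., et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

\bibitem[He et~al.(2025)]{he}
He, H., Xu, S., and Cheng, G. Recursive learning without collapse: A weighting-based stabilization framework. arXiv:2502.18049, 2025.

\bibitem[Janson(1997)]{janson}
Janson, S. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kanabar \& Gastpar(2025)]{kanabar}
Kanabar, M. and Gastpar, M. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273, 2025.

\bibitem[Li(1986)]{li}
Li, K.-C. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Annals of Statistics}, 14:1101--1112, 1986.

\bibitem[Mobahi et~al.(2020)]{mobahi}
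Mobahi, H., Farajtabar, M., and Bartlett, P.~L. Self-distillation amplifies regularization in Hilbert space. In \emph{NeurIPS}, 2020.

\bibitem[Pareek et~al.(2024)]{pareek}
Pareek, D., Du, S.~S., and Oh, S. Understanding the gains from repeated self-distillation. arXiv:2407.04600, 2024.

\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Shumailov et~al.(2023)]{shumailov}
Shumailov, I., et al. The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493, 2023.

\bibitem[Tropp(2015)]{tropp}
Tropp, J.~A. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8:1--230, 2015.

\bibitem[Turgeman \& Tirer(2026)]{turgeman}
Turgeman, R. and Tirer, T. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.

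\bibitem[Wang et~al.(2026)]{wang}
Wang, K., Niu, H., and Li, D. Can generative artificial intelligence survive data contamination? Theoretical guarantees under contaminated recursive training. arXiv:2602.16065, 2026.

\bibitem[Xu et~al.(2025)]{xu}
Xu, S., He, H., and Cheng, G. A probabilistic perspective on model collapse. arXiv preprint, 2025.

\end{thebibliography}

\appendix

\section{Proof of the Scaling Law}\label{app:law}

We first linearize one generation. We then compute the risk that a generation sees, assuming a lower bound on all earlier penalties. Finally we show that this lower bound propagates. The concentration results we use are collected in Appendix~\ref{app:aux}.

\subsection{Scales and Conventions}

Write $X\prec Y$ if, for every $\kappa>0$, we have $X\le T^\kappa Y$ with overwhelming probability, uniformly in all parameters. A random element has \emph{size} $M$ if its $L^q$ norm is at most $C_qM$ for every $q<\infty$. Put
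\[
\|f\|_\star:=\sum_{k\ge0}2^{k/2}\|f^{(k)}\|,\qquad \phi(x):=(\phi_j(x))_j,\qquad\bar p:=1-p .
\]
We always take $T$ large and $m\le T^D$.

Summing the source condition over dyadic ranges of $z_j$ gives
\begin{equation}\label{eq:source}
\sum_{z_j>z}\theta_j^2\lesssim z^{-2r},\qquad \sum_{j\le J}z_j^{2r}\theta_j^2\lesssim\log(2J),\qquad \|z^{r/2}f_0\|<\infty .
\end{equation}
Together with the capacity and source conditions, this gives
\begin{equation}\label{eq:basic}
\tr s_\lambda\lesssim\lambda^{-a}\ \text{ and }\ \|(1-s_\lambda)f_0\|\lesssim\lambda^r\quad(\lambda>0),\qquad \tr s_\lambda^2\asymp\lambda^{-a}\quad(\lambda\le1).
\end{equation}
We also use $1-s_{A\lambda}\le A(1-s_\lambda)$ for $A\ge1$, and $1-s_\lambda\le(\lambda z)^\alpha$ for $0<\alpha\le1$.

Let $\nu:=(2-2r)\ell$. The scales of depth, penalty, accumulated penalty and one-step risk are
\[
\bar n_m:=\min(m+1,1/p,N),\quad \bar\lambda_m:=\eta^\ell\bar n_m^\nu,\quad
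\bar K_m:=\bar n_m\bar\lambda_m=\Big(\frac{\bar n_m}N\Big)^{1+\nu},\quad
\rho_m:=\eta\bar\lambda_m^{-a}=\frac{\bar K_m^{2r}}{\bar n_m^2}.
\]
The right side of Theorem~\ref{thm:law} is of order $\bar K_n^{2r}$. For $k\le m$ we have $\bar n_k\ge\bar n_m(k+1)/(m+1)$ and $\sqrt{\rho_k/\rho_m}=(\bar n_m/\bar n_k)^{\nu a/2}$, where $\nu a/2<1$. Therefore
\begin{equation}\label{eq:sums}
\sum_{k<m}\frac{\sqrt{\rho_k}}{m-k}\lesssim\sqrt{\rho_m}\,\log T,\qquad
\sum_{k+1\le\bar n_m}\sqrt{\rho_k}\lesssim\bar K_m^r .
\end{equation}
Note that $\eta^\ell\le\bar\lambda_m\le1/N$, $\rho_m\le\eta^c$ and $\bar K_m^r/\sqrt{\bar n_m}\le N^{-\min(r,1/2)}$. We can thus fix $\delta>0$ such that, uniformly in $m$,
\begin{equation}\label{eq:delta}
T^{La-1}+(T\rho_m)^{-1}+\rho_m^{a/4}+\bar\lambda_m^{ra/2}+\bar K_m^r/\sqrt{\bar n_m}\lesssim T^{-2\delta}.
\end{equation}

\subsection{One Generation}

At step $m$ the regression function is $g_m:=\bar pf_m+pf_0$. A label can be written as
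\[
y=g_m(x)+\epsilon+\iota,\qquad \iota:=(B-p)(f_0-f_m)(x),
\]
where $B$ is an independent Bernoulli$(p)$ variable. Let $\xi_m:=\frac1T\sum_i\epsilon_i\phi(x_i)$, where the sum is over the training set of step $m$. The sequences $\xi_0,\xi_1,\dots$ are iid. Define
\[
R_m(\lambda):=\|(1-s_\lambda)g_m\|^2+\eta\tr s_\lambda^2 .
\]
Call $f_m$ \emph{regular} if $m=0$, or if $\|f_m\|_\star\le T^{-\delta}\sqrt{T\rho_m}$ and $\sqrt p\,\|f_m-f_0\|\le T^{-\delta}$.

\begin{lemma}\label{lm:one}
Condition on the steps before $m$, and suppose that $f_m$ is regular. Let $\lambda\in\mathcal G$ and $M^2:=\rho_m+R_m(\lambda)$. Then $\widehat f_{m,\lambda}=s_\lambda(g_m+\xi_m)+s_\lambda^{1/2}\tilde e_\lambda$, where
\[
\|s_\lambda^{1/2}\xi_m\|\prec M,\qquad\|\tilde e_\lambda\|\prec T^{-\delta}M .
\]
Moreover, for a random variable $V_m$ that does not depend on $\lambda$,
\[
\big|\|\widehat f_{m,\lambda}-g_m\|^2-R_m(\lambda)\big|+\big|\Val_m(\lambda)-V_m-R_m(\lambda)\big|\prec T^{-\delta}M^2 .
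\]
\end{lemma}

\begin{proof}
Write $s,g,\xi$ for $s_\lambda,g_m,\xi_m$. Put $h:=(1-s)g$ and $v_i:=s^{1/2}\phi(x_i)$. By \eqref{eq:basic} and \eqref{eq:delta},
\begin{equation}\label{eq:M}
\sqrt{\lambda^{-a}/T}\lesssim\min(M,T^{-\delta}),\qquad 1\lesssim T^{1/2-\delta}M .
\end{equation}

\emph{Sizes.} By Lemma~\ref{lm:star}, $v_i$ has size $\lambda^{-a/2}$, and
\[
\|sf_0\|_\star\lesssim\lambda^{-(1-r)a/2}\le\bar\lambda_m^{ra/2}\min(\lambda,\bar\lambda_m)^{-a/2}\lesssim T^{1/2-\delta}M .
\]
Also $f_0(x)$ has size $1$, and $\|sf_m\|_\star\le\|f_m\|_\star$. By regularity, $h(x)$ and $\iota$ therefore have size $T^{1/2-\delta}M$, and $\|\iota\|_{L^2}\le T^{-\delta}$.

\emph{Linearization.} In the variable $w=s^{-1/2}f$, the ridge penalty is $\langle w,(1-s)w\rangle$. The normal equation reads $(I+\Delta)w=\frac1T\sum_iy_iv_i$, where $\Delta:=\frac1T\sum_iv_i\otimes v_i-s$. Subtracting $(I+\Delta)s^{1/2}(g+\xi)$ gives
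\[
(I+\Delta)\tilde e_\lambda=\zeta-\Delta s^{1/2}\xi,\qquad \zeta:=\frac1T\sum_i(h(x_i)+\iota_i)v_i-s^{1/2}h .
\]
Each of $\Delta$, $\zeta$ and $s^{1/2}\xi$ is a centered average. Lemma~\ref{lm:avg} and \eqref{eq:M} give $\|\Delta\|_{op}\prec T^{-\delta}$, $\|s^{1/2}\xi\|\prec M$ and
\[
\|\zeta\|\prec\sqrt{\lambda^{-a}/T}\,\big(M+T^{-\delta}\big)\lesssim T^{-\delta}M .
\]
This proves the first two bounds.

\emph{Loss.} Let $u:=\widehat f_{m,\lambda}-g=-h+s\xi+s^{1/2}\tilde e_\lambda$. By Lemma~\ref{lm:noise} and \eqref{eq:M}, $|\|s\xi\|^2-\eta\tr s^2|\prec T^{-\delta}M^2$. The function $sh$ has norm at most $M$ and size $\lambda^{-a/2}M$. Hence Lemma~\ref{lm:avg} gives
\[
|\langle h,s\xi\rangle|=\Big|\frac1T\sum_i\epsilon_i\,(sh)(x_i)\Big|\prec M/\sqrt T\lesssim T^{-\delta}M^2 .
\]
It follows that $|\|u\|^2-R_m(\lambda)|\prec T^{-\delta}M^2$.

\emph{Validation.} Condition also on the training set, and take $V_m:=\frac1T\sum_i(\epsilon_i'+\iota_i')^2$. Then $\Val_m(\lambda)-V_m$ is an average of copies of $XY$, where $X=u(x)$ and $Y=u(x)-2\epsilon-2\iota$. Its mean is $\|u\|^2$. By Lemma~\ref{lm:star} and the bounds above, $X$ and $Y$ have size $T^{1/2-\delta+\kappa}M$ for any $\kappa>0$. Lemma~\ref{lm:avg} now bounds the deviation from the mean as claimed.
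\end{proof}

Take a union bound over $m$ and $\lambda$, with $\kappa=\delta/4$. We obtain an event $\Omega$ of overwhelming probability on which Lemma~\ref{lm:noise} holds, and on which the conclusions of Lemma~\ref{lm:one} hold for every $m$ such that $f_m$ is regular. \emph{The rest of this appendix and all of Appendix~\ref{app:limit} take place on $\Omega$.} For regular $f_m$, the definition of $\lambda_m$ yields the oracle inequality
\begin{equation}\label{eq:oracle}
R_m(\lambda_m)\le(1+o(1))\min_{\lambda\in\mathcal G}R_m(\lambda)+o(\rho_m).
\end{equation}
Here and below, $o(\cdot)$ is uniform in $m$ and $p$.

\subsection{Representation of $f_m$ and of Its Risk Curve}

Write $f_{m+1}=s_{\lambda_m}(g_m+\xi_m)+e_m$. Let $\pi_{m,t}:=s_{\lambda_{m-1}}\cdots s_{\lambda_{m-t}}$ be the product of the last $t$ filters, with $\pi_{m,0}=1$. Let $\mathsf E$ denote the average over an auxiliary variable $\mathsf t$ with $\Pr(\mathsf t=t)=p\bar p^{\,t}$ for $t\ge0$, where $\mathsf t=\infty$ if $p=0$. Unrolling the recursion gives
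\[
f_m=F_mf_0+W_m,\qquad g_m=H_mf_0+\bar pW_m,
\]
where
\[
F_m:=\mathsf E\,\pi_{m,(\mathsf t+1)\wedge m},\qquad H_m:=\mathsf E\,\pi_{m,\mathsf t\wedge m},\qquad
W_m:=\sum_{t=1}^m\bar p^{\,t-1}\big(\pi_{m,t}\xi_{m-t}+\pi_{m,t-1}e_{m-t}\big).
\]
The signal filters satisfy $H_m=\bar pF_m+p$ and $H_{m+1}=\bar ps_{\lambda_m}H_m+p$. The profile of the inherited noise is
\[
U_m:=\sum_{t=1}^m\bar p^{\,2t-2}\pi_{m,t}^2 .
\]
Splitting according to whether $1+\mathsf t<\bar n_m$, and using $p\le1/\bar n_m$, we get
\begin{equation}\label{eq:geom}
\mathsf E\,(1+\mathsf t\wedge m)^{\alpha-1}\le(1+1/\alpha)\,\bar n_m^{\alpha-1}\qquad(0<\alpha\le1).
\end{equation}

Our lower barrier for the penalties is
\[
b_m:=c_1\eta^\ell(m_0+\bar n_m)^\nu\asymp\bar\lambda_m,
\]
where the constants $c_1>0$ and $m_0\ge1$ are chosen in Proposition~\ref{prop:barrier}.

\begin{lemma}\label{lm:filter}
Suppose that $\lambda_k\ge b_k$ for all $k<m$. Let $A\ge1$, $\lambda\le Ab_m$ and $0\le t\le m$. With $c_2:=2^{-\nu-1}$, and with $C$ independent of $c_1$, $m_0$ and $A$,
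\begin{align}
\pi_{m,t}&\le(1+2c_2b_mz)^{-\lceil t/2\rceil}\le s_{c_2tb_m},\label{eq:F1}\\
(1-s_\lambda)\pi_{m,t}&\le\frac{CA}{t+1}\,(1-s_{(t+1)b_m}),\label{eq:F2}\\
\tr\,(1-s_\lambda)^2\pi_{m,t}^2&\le CA^2t^{-2}b_m^{-a}\qquad(t\ge1),\label{eq:F3}\\
\|(1-s_\lambda)H_mf_0\|&\le CA\,b_m^r\,\bar n_m^{r-1}.\label{eq:F4}
\end{align}
\end{lemma}

\begin{proof}
Put $i:=\lceil t/2\rceil$ and $y:=2^{-\nu}b_mz$. Every $k\ge m-i$ satisfies $k+1\ge(m+1)/2$, and hence $b_k\ge2^{-\nu}b_m$. This gives \eqref{eq:F1}, and also
\[
(1-s_\lambda)\pi_{m,t}\le2^\nu A\,y(1+y)^{-i-1}.
\]
The inequality $(1+y)^{i+1}\ge1+(i+1)y$ gives \eqref{eq:F2}. For $i\ge1$ we have $(1+y)^{i+1}\ge(1+iy/2)^2$, so the same filter is at most $CAt^{-1}s_{b_m}$. This gives \eqref{eq:F3}. Finally, \eqref{eq:F4} follows from \eqref{eq:F2}, \eqref{eq:basic} and \eqref{eq:geom} with $\alpha=r$.
\end{proof}

\begin{lemma}\label{lm:risk}
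Suppose that $\lambda_k\ge b_k$ and $\|e_k\|\le T^{-\delta/2}\sqrt{\rho_k}$ for all $k<m$. For fixed $A$, uniformly over $0<\lambda\le Ab_m$,
\begin{equation}\label{eq:risk}
R_m(\lambda)=\|(1-s_\lambda)H_mf_0\|^2+\eta\tr\big[\bar p^{\,2}(1-s_\lambda)^2U_m+s_\lambda^2\big]+o(\rho_m).
\end{equation}
Moreover, $\|W_m\|=o(1)$ and $\langle(1-s_{\bar K_m})f_0,W_m\rangle=o(\bar K_m^{2r})$.
\end{lemma}

\begin{proof}
Let $\chi$ be either $1-s_\lambda$ or the constant $1/\bar n_m$. We claim that
\begin{equation}\label{eq:chi}
\chi\,\bar p^{\,t}\pi_{m,t}\lesssim1/(t+1)\qquad(0\le t\le m).
\end{equation}
For the first choice this follows from \eqref{eq:F2}. For the second, it is trivial if $\bar n_m=m+1$. It follows from $p(t+1)\bar p^{\,t}\le1$ if $\bar n_m=1/p$, and from \eqref{eq:F1} and $b_m\gtrsim1/N$ if $\bar n_m=N$.

Put $w_k:=\chi\,\bar p^{\,m-k-1}\pi_{m,m-k}$ and $\Xi:=\sum_{k<m}w_k\xi_k$. By \eqref{eq:chi} and \eqref{eq:sums},
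\begin{equation}\label{eq:rem}
w_k\lesssim\frac{s_{b_k}}{m-k},\qquad\|\chi W_m-\Xi\|\lesssim T^{-\delta/2}\sqrt{\rho_m}\log T .
\end{equation}
Each nonzero $w_k$ is admissible in the sense of Lemma~\ref{lm:noise}. That lemma holds for all admissible filters at once, so it applies although $w_k$ depends on the noise. We use it with $b=\sqrt{b_kb_l}$, for which $s_{b_k}s_{b_l}\le s_b^2$ and $\Gamma(b)\lesssim T^{-\delta}\sqrt{\rho_k\rho_l}$. This gives
\[
\big|\langle w_k\xi_k,w_l\xi_l\rangle-1_{k=l}\,\eta\tr w_k^2\big|\lesssim T^{-3\delta/4}\frac{\sqrt{\rho_k\rho_l}}{(m-k)(m-l)} .
\]
Sum over $k$ and $l$ using \eqref{eq:sums}. Since $\eta\sum_k\tr w_k^2\lesssim\rho_m\log^2T$, the remainder in \eqref{eq:rem} is negligible, and
\begin{equation}\label{eq:quad}
\|\chi W_m\|^2=\eta\tr\chi^2U_m+o(\rho_m).
\end{equation}
In the same way, the second part of Lemma~\ref{lm:noise} shows that every admissible filter $w\le\vartheta z^r$ satisfies
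\begin{equation}\label{eq:cross}
|\langle wf_0,\Xi\rangle|\lesssim\vartheta\,T^{-\delta/4}\sqrt{\rho_m}\log T .
\end{equation}

Take $\chi=1-s_\lambda$ and $w=(1-s_\lambda)\pi_{m,t}$. By \eqref{eq:F2} we can choose $\vartheta\lesssim(t+1)^{r-1}b_m^r$, whose average over $t=\mathsf t\wedge m$ is $O(\sqrt{\rho_m})$ by \eqref{eq:geom}. With \eqref{eq:F4} and \eqref{eq:rem}, this gives $\langle\chi H_mf_0,\chi W_m\rangle=o(\rho_m)$. Together with \eqref{eq:quad}, it proves \eqref{eq:risk}.

Now take $\chi=1/\bar n_m$. In each term of $U_m$, bound one factor by \eqref{eq:chi} and the other by \eqref{eq:F1}. Then
\[
\eta\tr U_m\lesssim\rho_m\sum_{t\ge1}\frac{\bar n_m}{t}\,t^{-a}\lesssim\frac{\bar K_m^{2r}}{\bar n_m}=o(1).
\]
Since $\bar n_m^2\rho_m=\bar K_m^{2r}\le1$, \eqref{eq:quad} gives $\|W_m\|=o(1)$. The last claim follows from \eqref{eq:cross} with $w=1-s_{\bar K_m}$ and $\vartheta=\bar K_m^r$, together with \eqref{eq:rem} and \eqref{eq:basic}.
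\end{proof}

\subsection{The Penalties Cannot Fall Below the Barrier}

\begin{proposition}\label{prop:barrier}
There are constants $c_1,m_0$ and $C_1\ge1$ such that, on $\Omega$ and for all $m\le T^D$, the model $f_m$ is regular, $\|f_m-f_0\|\lesssim\bar K_m^r$, and
\begin{equation}\label{eq:ind}
\begin{gathered}
\lambda_m\ge b_m,\qquad R_m(\lambda_m)\le C_1\rho_m,\qquad\|f_{m+1}-g_m\|^2\le2C_1\rho_m,\\
\|e_m\|\le T^{-\delta/2}\sqrt{\rho_m},\qquad\|f_{m+1}\|_\star\le T^{-\delta}\sqrt{T\rho_{m+1}} .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:ind} for all indices below $m$. Then Lemmas~\ref{lm:filter} and~\ref{lm:risk} apply at $m$.

\emph{Step 1: distance to the target.} If $\bar n_m=N$, then $\|f_m-f_0\|\le\|f_0\|+\|W_m\|\lesssim1=\bar K_m^r$. Otherwise, iterate $\|f_{k+1}-f_0\|\le\|f_{k+1}-g_k\|+\bar p\|f_k-f_0\|$ to get
\[
\|f_m-f_0\|\lesssim\sum_{k<m}\bar p^{\,m-1-k}\sqrt{\rho_k}.
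\]
The terms with $k+1\le\bar n_m$ sum to $O(\bar K_m^r)$ by \eqref{eq:sums}. Other terms occur only if $\bar n_m=1/p$. They have $\rho_k=\rho_m$, so they sum to at most $\sqrt{\rho_m}/p=\bar K_m^r$. In all cases $\sqrt p\,\|f_m-f_0\|\lesssim\bar K_m^r/\sqrt{\bar n_m}\lesssim T^{-2\delta}$. Hence $f_m$ is regular and \eqref{eq:oracle} holds.

\emph{Step 2: the barrier.} Write $b=b_m$, and pick $\lambda'\in\mathcal G\cap[1.4b,1.8b]$. Given an integer $t_0$, choose $m_0$ so large that $b_{m-t}\ge0.9b$ whenever $t\le\min(t_0,m)$. Then
\[
\bar p^{\,2}U_m\le U+\sum_{t_0<t\le m}\pi_{m,t}^2,\qquad U:=\frac{s_{0.9b}^2}{1-s_{0.9b}^2}.
\]
At each $z$, the quadratic $Q(s):=(1-s)^2U+s^2$ equals $(1+U)(s-s_{0.9b}^2)^2$ plus a term that does not depend on $s$. For $\lambda<b$ we have
\[
s_{0.9b}^2\le s_{1.8b}\le s_{\lambda'}\le s_{1.4b}\le s_b\le s_\lambda .
\]
Consequently $Q(s_\lambda)-Q(s_{\lambda'})\ge(s_b-s_{1.4b})^2$. The trace of the right side is at least $c_0b^{-a}$, where $c_0>0$ depends only on the kernel.

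By \eqref{eq:risk}, the noise profile enters $R_m(\lambda)-R_m(\lambda')$ with the weight $(1-s_\lambda)^2-(1-s_{\lambda'})^2\le0$. We may therefore replace it by its upper bound. Use \eqref{eq:F3} for the terms $t>t_0$ and \eqref{eq:F4} for the signal. For every $\lambda<b$ this gives
\[
R_m(\lambda)-R_m(\lambda')\ge\eta b^{-a}\Big(c_0-\frac C{t_0}-C\,c_1^{2r+a}(1+m_0)^{2-2r}\Big)-o(\rho_m),
\]
where $C$ does not depend on $t_0$, $m_0$ or $c_1$. Choose $t_0$, then $m_0$, then $c_1$, so that the bracket is at least $c_0/2$. These choices do not depend on $m$. The gap above is then at least a constant multiple of $\rho_m$.

On the other hand, \eqref{eq:risk}, \eqref{eq:F3} and \eqref{eq:F4} give $R_m(\lambda')\le C'\rho_m$, where $C'$ does not depend on $C_1$. Hence \eqref{eq:oracle} forces $\lambda_m\ge b_m$. It also gives $R_m(\lambda_m)\le C_1\rho_m$ with $C_1:=C'+1$.

\emph{Step 3: the remaining bounds.} At $\lambda=\lambda_m$, Lemma~\ref{lm:one} has $M^2\le(1+C_1)\rho_m$. This gives the bounds on $\|f_{m+1}-g_m\|$ and $\|e_m\|$. Since $\|g_m\|\lesssim1$, Lemma~\ref{lm:star} and \eqref{eq:delta} give
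\[
\|f_{m+1}\|_\star\lesssim b_m^{-a/2}\big(\rho_m^{a/4}+T^{\delta/4}\rho_m^{1/2}\big)\lesssim T^{-7\delta/4}\sqrt{T\rho_m}.
\]
As $\rho_{m+1}\asymp\rho_m$, the induction is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

The upper bound is part of Proposition~\ref{prop:barrier}. For the lower bound, let $n\ge1$. The variable $(\mathsf t+1)\wedge n$ is at least $\bar n_n/2$ with probability at least $1/2$. So \eqref{eq:F1} gives $1-F_n\gtrsim1-s_{\bar K_n}$.

Put $v:=(1-s_{\bar K_n})f_0$. We have $\|(1-s_K)f_0\|^2\ge\frac14K^2\sum_{z_j\le1/K}z_j^2\theta_j^2$, and the left side increases with $K$. Since $\bar K_n\le1$, sharpness and \eqref{eq:basic} give $\|v\|\asymp\bar K_n^r$. By Lemma~\ref{lm:risk},
\[
\langle v,f_0-f_n\rangle=\langle v,(1-F_n)f_0\rangle-o(\bar K_n^{2r})\gtrsim\bar K_n^{2r}.
\]
The Cauchy--Schwarz inequality now gives $\|f_n-f_0\|\gtrsim\bar K_n^r$. \qed

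\section{Proof of the Exact Limits}\label{app:limit}

For each $T$ we fix an arbitrary outcome in $\Omega$ and argue deterministically. Since the choice is arbitrary, the limits we obtain hold in probability.

Fix $j_0$ with $\theta_{j_0}\ne0$, and put $h_m:=H_m(z_{j_0})$. The $j_0$th coefficient of $g_m$ is $h_m\theta_{j_0}+o(1)$. Since $\|(1-s_{\lambda_m})g_m\|^2\le C_1\rho_m$ and $\lambda_m\le1$, for every fixed $h>0$ we have
\begin{equation}\label{eq:upper}
h_m\ge h\quad\Longrightarrow\quad\lambda_m\le C_h\sqrt{\rho_m}=o(1).
\end{equation}

\subsection{The Selected Penalty}

\begin{lemma}\label{lm:local}
Along a sequence of values of $T$, let $m=m_T\le T^D$ satisfy $\bar n_m\gtrsim N$ and $\min_{k\le m}h_k\gtrsim1$. Suppose that $H_m(z_j)\to H(z_j)$ for every $j$. Then $B:=\|zHf_0\|^2$ lies in $(0,\infty)$, and
\[
N\lambda_m\to(C_\beta/B)^\gamma .
\]
\end{lemma}

\begin{proof}
Here $p\to0$, $m\to\infty$, $b_m\asymp1/N$ and $\rho_m\asymp N^{-2}$. By the barrier and \eqref{eq:upper}, every subsequence has a further subsequence along which $N\lambda_{m-i}\to x_i$ for each fixed $i\ge0$. All the $x_i$ lie in one compact subset of $(0,\infty)$. It suffices to identify $x_0$.

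The recursion for $H_m$ shows that $H_{m-i}\to H$ pointwise. For bounded $x$, \eqref{eq:F2} and \eqref{eq:geom} with $\alpha=r/2$ give $N(1-s_{x/N})H_{m-i}\lesssim z^{r/2}$. By \eqref{eq:source} and dominated convergence, $B<\infty$ and
\[
N^2\|(1-s_{x/N})H_{m-i}f_0\|^2\to Bx^2 .
\]
Also $B>0$, because $H(z_{j_0})>0$.

Since $N^2\eta=N^{-a}$, the trace term of \eqref{eq:risk}, multiplied by $N^2$, is a Riemann sum in $y=j/N^a$. The contribution of the terms $t>t_0$ of $U_{m-i}$ is $O(1/t_0)$ by \eqref{eq:F3}. With $S_x(y):=(1+xy^\beta)^{-1}$, we conclude that, locally uniformly in $x>0$,
\[
N^2R_{m-i}(x/N)\to Bx^2+\int_0^\infty\big[(1-S_x)^2\,\mathcal U_i+S_x^2\big]\mathrm dy,\qquad
\mathcal U_i:=\sum_{t\ge1}\prod_{l=1}^tS_{x_{i+l}}^2 .
\]
By \eqref{eq:oracle} and the fineness of the grid, $x_i$ minimizes this limit over $(0,\infty)$. As $x\,\partial_xS_x=-S_x(1-S_x)$, the first-order condition is
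\begin{equation}\label{eq:foc}
Bx_i^2=\int_0^\infty S_{x_i}(1-S_{x_i})\big[S_{x_i}-(1-S_{x_i})\,\mathcal U_i\big]\mathrm dy .
\end{equation}

Let $x_+:=\sup_ix_i$ and $x_-:=\inf_ix_i$. Then
\[
\frac{S_{x_+}^2}{1-S_{x_+}^2}\le\mathcal U_i\le\frac{S_{x_-}^2}{1-S_{x_-}^2}.
\]
The upper bound shows that $(1-S_x)^2\mathcal U_i\lesssim S_1^2$ for bounded $x$. This justifies the differentiation above and the limits below. Insert the lower bound in \eqref{eq:foc}, and let $x_i$ approach $x_+$. We get
\[
Bx_+^2\le\int_0^\infty\frac{S_{x_+}^2(1-S_{x_+})}{1+S_{x_+}}\,\mathrm dy
=x_+^{-a}\int_0^\infty\Big[\frac2{1+y^\beta}-\frac1{(1+y^\beta)^2}-\frac2{2+y^\beta}\Big]\mathrm dy=C_\beta\,x_+^{-a}.
\]
Indeed, the three integrals equal $2I$, $(1-a)I$ and $2^aI$, where $I=\pi a/\sin\pi a$. In the same way, the upper bound gives $Bx_-^2\ge C_\beta x_-^{-a}$. Thus $x_+\le(C_\beta/B)^\gamma\le x_-$, and all the $x_i$ equal $(C_\beta/B)^\gamma$.
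\end{proof}

Every sequence of filters with values in $[0,1]$ has a subsequence that converges at every $z_j$. Arguing by contradiction along subsequences, we may therefore apply the lemma uniformly over ranges of $m$.

\subsection{Proof of Theorem~\ref{thm:flow}}

Here $\bar n_m=\min(m+1,N)$. We have $\sum_{t\le m}\pi_{m,t}\lesssim N$. This is trivial for $m<N$, and follows from the first bound in \eqref{eq:F1} otherwise. Hence both $F_m$ and $H_m$ lie between $\pi_{m,m}$ and $\pi_{m,m}+O(pN)$. Since $\|W_m\|=o(1)$, it suffices to prove the theorem for $\pi_{m,m}f_0$ in place of $f_m$.

Let $\Lambda_m:=\sum_{k<m}\lambda_k$. Fix $K_1>0$, and let $m_1$ be the first $m$ with $\Lambda_m>K_1$. The barrier gives $m_1=O(N)$. For $k<m_1$ we have $H_k\ge\pi_{k,k}\ge e^{-K_1z}$, so \eqref{eq:upper} applies. In particular, for each $j$,
\begin{equation}\label{eq:exp}
\max_{m\le m_1}\big|\pi_{m,m}(z_j)-e^{-\Lambda_mz_j}\big|\to0 .
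\end{equation}

Fix a small $\tau_0>0$. For $m\le\min(m_1,\tau_0N+1)$, \eqref{eq:upper} and \eqref{eq:sums} give $\Lambda_m\le C\tau_0^r$, where $C$ does not depend on $\tau_0$. For $\tau_0N\le m<m_1$, the barrier keeps $\Lambda_m$ in a compact subset of $(0,\infty)$. On this range, \eqref{eq:exp} and Lemma~\ref{lm:local} give $N\lambda_m\mathcal T'(\Lambda_m)\to1$ uniformly. Since $\mathcal T'$ is continuous and positive on $(0,\infty)$,
\[
\mathcal T(\Lambda_{m+1})-\mathcal T(\Lambda_m)=(1+o(1))/N .
\]
Sum over $m$, and then let $\tau_0\to0$. We obtain $\max_{m\le m_1}|\mathcal T(\Lambda_m)-m/N|\to0$.

The path $f^\infty$ is uniformly continuous, and $f^\infty(\mathcal T(\Lambda_m))=e^{-\Lambda_mz}f_0$. With \eqref{eq:exp}, this proves the claim for $m\le m_1$. For $m>m_1$, monotonicity shows that $\|\pi_{m,m}f_0\|$ and $\|f^\infty(m/N)\|$ are both at most $\|e^{-K_1z}f_0\|+o(1)$. Letting $K_1\to\infty$ finishes the proof. \qed

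\subsection{Proof of Theorem~\ref{thm:real}}

The left side of \eqref{eq:fixed} is continuous and increases strictly from $0$ to $\infty$. So $K_\varpi$ is well defined.

\emph{Step 1: the signal survives.} By Proposition~\ref{prop:barrier} and $\|W_m\|=o(1)$, there is $\tau_0>0$ such that $h_m\ge1/2$ for $m\le\tau_0N+1$. For $m\ge\tau_0N$ we have $\bar n_m\gtrsim N$.

Fix $h\in(0,1/4)$. Suppose that $m\ge\tau_0N$ and that $h_k\ge h$ for all $k\le m$. Apply Lemma~\ref{lm:local}, keeping only the term $j_0$ of $B$. For large $T$ it gives $N\lambda_m\le C_2h_m^{-2\gamma}$, where $C_2$ does not depend on $h$. Therefore
\[
h_{m+1}-h_m\ge p(1-h_m)-\lambda_mz_{j_0}h_m\ge p(1-h_m)-C_2z_{j_0}h_m^{1-2\gamma}/N .
\]
Since $2\gamma<1$ and $pN\to\varpi$, we can choose $h$ so small that the right side is positive when $h_m\le2h$. When $h_m>2h$, it is at least $-O(1/N)$. By induction, $h_m\ge h$ for all $m\le T^D$. The barrier and \eqref{eq:upper} now give $N\lambda_m\asymp1$ for $m\ge\tau_0N$.

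\emph{Step 2: the equilibrium.} Define
\[
x_+:=\lim_{A\to\infty}\limsup_{T\to\infty}\max_{AN\le m\le T^D}N\lambda_m,
\]
and define $x_-$ in the same way with $\liminf$ and $\min$. Then $0<x_-\le x_+<\infty$. The variable $\mathsf t/N$ converges in law to an exponential variable with rate $\varpi$, so $\mathsf E\,e^{-xz\mathsf t/N}\to s_{x/\varpi}(z)$. It follows that, along any sequence with $m/N\to\infty$, every pointwise limit $H$ of $H_m=\mathsf E\,\pi_{m,\mathsf t\wedge m}$ satisfies
\begin{equation}\label{eq:sandwich}
s_{x_+/\varpi}\le H\le s_{x_-/\varpi}.
\end{equation}

By a diagonal argument, there is such a sequence along which $N\lambda_m\to x_+$ and $H_m$ converges. Put $K:=x_+/\varpi$. Lemma~\ref{lm:local} and \eqref{eq:sandwich} give
\[
(\varpi K)^{2+a}\le\frac{C_\beta}{\|zs_Kf_0\|^2}=\frac{C_\beta K^2}{\|f_0-s_Kf_0\|^2}.
\]
This says that $x_+/\varpi\le K_\varpi$. The symmetric argument gives $x_-/\varpi\ge K_\varpi$. By \eqref{eq:sandwich}, $H_n\to s_{K_\varpi}$ pointwise whenever $n/N\to\infty$. Since $|F_n-H_n|\le p$ and $\|W_n\|=o(1)$, the theorem follows by dominated convergence. \qed

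\section{Proof of Theorem~\ref{thm:cure}}\label{app:cure}

Write $f_0=f_0^{\le}+f_0^{>}$, splitting the coefficients at $J$. By \eqref{eq:source}, $\|f_0^{(k)}\|^2\lesssim2^{-2\beta rk}$. Hence
\begin{equation}\label{eq:ideal}
\|f_0^>\|^2\lesssim J^{-2\beta r}\lesssim\eta^c,\qquad\sum_k\min\big(\|f_0^{(k)}\|^2,2^kx\big)\lesssim x^c\quad(x>0).
\end{equation}

\emph{The inputs.} By Lemma~\ref{lm:avg}, with overwhelming probability every empirical Gram matrix of $\phi_1,\dots,\phi_J$ in the first $T$ generations is at least $I/2$. The function $f_0^>$ has size $1+\|f_0^\le\|_\star\lesssim(1+J^{1/2-\beta r})\log T$. Let $\omega$ and $\omega'$ be the least-squares fits to the noiseless values of $f_0^>$ on the two samples of the first generation. The same lemma gives
\[
\|\omega\|+\|\omega'\|\prec T^{-\delta}(J^{-\beta r}+T^{-1/2}),
\]
so $\|\omega\|^2+\|\omega'\|^2\lesssim\eta^c$ with overwhelming probability. Condition on inputs with these properties. The label noise then contributes independent centered Gaussian vectors $\zeta,\zeta'$ to the two fits of each generation, with covariances at most $2\eta I$.

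Let $\Pi_u$ be the orthogonal projection onto the line through $u$. In each octave, the learner outputs $\Pi_uu'$.

\emph{The first generation.} Fix an octave, restrict all vectors to it, and put $v:=f_0^{(k)}$. Then $u=v+\omega+\zeta$ and $u'=v+\omega'+\zeta'$. The error is $-(I-\Pi_u)v+\Pi_u(\omega'+\zeta')$. The first term has norm at most $\min(\|v\|,\|\omega+\zeta\|)$, and $\E\|\Pi_u\zeta'\|^2\le2\eta$. Summing over the $O(\log T)$ octaves and using \eqref{eq:ideal}, we get $\E\|f_1-f_0\|^2\lesssim\eta^c$.

\emph{Later generations.} From now on the teacher lies in the span of $\phi_1,\dots,\phi_J$. Condition on $f_1$, fix an octave of dimension $d=2^k$, and put $v_m:=f_m^{(k)}$. Then $u=v_m+\zeta$, $u'=v_m+\zeta'$, and
\[
v_{m+1}=\Pi_uv_m+\Pi_u\zeta',\qquad v_{m+1}-v_m=(I-\Pi_u)\zeta+\Pi_u\zeta' .
\]
Write $\E_m$ for the expectation given $f_1,\dots,f_m$. We obtain
\begin{equation}\label{eq:block}
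\E_m\|v_{m+1}\|^2\le\|v_m\|^2+2\eta,\qquad\E_m\|v_{m+1}-v_m\|^2\le4d\eta,\qquad\|\E_mv_{m+1}-v_m\|\le\frac{2d\eta}{\|v_m\|}.
\end{equation}
For the third bound, the drift equals $\E_m(\Pi_{v_m}-\Pi_u)\zeta$, and
\[
\|\Pi_{v_m}-\Pi_u\|_{op}=\|(I-\Pi_u)v_m\|/\|v_m\|\le\|\zeta\|/\|v_m\| .
\]

The first bound in \eqref{eq:block} gives $\E\|v_n-v_1\|^2\le4\|v_1\|^2+4n\eta$. For a second estimate, let $\varsigma$ be the first $m\ge1$ with $\|v_m-v_1\|\ge\|v_1\|/2$. Before $\varsigma$ we have $\|v_m-v_1\|\le\|v_m\|$, so \eqref{eq:block} gives
\[
\E\|v_{n\wedge\varsigma}-v_1\|^2\le8nd\eta .
\]
On $\{\varsigma\le n\}$ we have $\|v_1\|\le2\|v_\varsigma-v_1\|$ and $\|v_\varsigma\|\le3\|v_\varsigma-v_1\|$. The first bound in \eqref{eq:block} then gives $\E_\varsigma\|v_n-v_1\|^2\le26\|v_\varsigma-v_1\|^2+4n\eta$ on this event. Combining the two estimates,
\[
\E\|v_n-v_1\|^2\lesssim\min\big(\|v_1\|^2,\,2^kn\eta\big)+n\eta .
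\]
Finally, use $\|v_1\|^2\le2\|f_0^{(k)}\|^2+2\|(f_1-f_0)^{(k)}\|^2$, sum over the octaves, and average over $f_1$. The theorem follows from \eqref{eq:ideal} with $x=n\eta$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

We use three standard inequalities.
\begin{itemize}
\item \emph{Rosenthal's inequality} \citep{pinelis}. If $X_i$ are iid and centered in a separable Hilbert space and $q\ge2$, then
\[
\Big\|\frac1T\sum_{i\le T}X_i\Big\|_{L^q}\le C_q\big(T^{-1/2}\|X_1\|_{L^2}+T^{-1+1/q}\|X_1\|_{L^q}\big).
\]
\item \emph{The intrinsic-dimension Bernstein inequality} \citep[Chapter~7]{tropp}. If $v_i$ are iid with $\|v_i\|^2\le M$ and $\E\,v_1\otimes v_1\preceq I$, then for $0<t\le1$,
\[
\Pr\Big(\Big\|\frac1T\sum_{i\le T}v_i\otimes v_i-\E\,v_1\otimes v_1\Big\|_{op}>t\Big)\le8(1+M)\,e^{-Tt^2/(3M)}.
\]
The bound does not involve the dimension, so it extends to $\ell^2$ by finite-dimensional approximation.
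\item \emph{Gaussian hypercontractivity} \citep[Chapter~5]{janson}. A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^q}\le C_q\|X\|_{L^2}$.
\end{itemize}

\begin{lemma}\label{lm:avg}
(i) Let $(X_i,Y_i)$ be iid, where $X_i$ is real and has size $M_X$, and $Y_i$ is Hilbert-valued and has size $M_Y$. Then
\[
\Big\|\frac1T\sum_{i\le T}X_iY_i-\E X_1Y_1\Big\|\prec M_Y\Big(\frac{\|X_1\|_{L^2}}{\sqrt T}+\frac{M_X}T\Big).
\]
(ii) Let $v_i$ be iid of size $M$, where $1\le M\lesssim T^{1/2-\delta}$, and suppose that $\E\,v_1\otimes v_1\preceq I$. Then $\|\frac1T\sum_iv_i\otimes v_i-\E\,v_1\otimes v_1\|_{op}\prec M/\sqrt T$.
\end{lemma}

\begin{proof}
For (i), split according to whether $\|Y_1\|\le T^\kappa M_Y$. H\"older's and Markov's inequalities give
\[
\|X_1Y_1\|_{L^2}\le T^\kappa M_Y\|X_1\|_{L^2}+O(M_XM_Y/T).
\]
Apply Rosenthal's inequality with $q$ large, and then Markov's inequality. For (ii), replace $v_i$ by $v_i1\{\|v_i\|\le T^\kappa M\}$. With overwhelming probability this changes no $v_i$, and it changes the mean by $O(1/T)$. Then apply the Bernstein inequality.
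\end{proof}

\begin{lemma}\label{lm:star}
Let $\lambda,\vartheta>0$. The variable $f(x)$ has size $\|f\|_\star$, and $s_\lambda^{1/2}\phi(x)$ has size $\lambda^{-a/2}$. Moreover, $\|s_\lambda^{1/2}f\|_\star\lesssim\lambda^{-a/2}\|f\|$, and
\[
\|(1-s_\lambda)f\|\le\vartheta\quad\Longrightarrow\quad\|s_\lambda f\|_\star\lesssim(\vartheta/\lambda)^{a/2}(1+\|f\|).
\]
\end{lemma}

\begin{proof}
The first claim follows from the Cauchy--Schwarz inequality in each octave and the design condition. By monotonicity and \eqref{eq:basic},
\[
\sum_k2^ks_\lambda(z_{2^k})\le2\tr s_\lambda\lesssim\lambda^{-a}.
\]
This gives the second claim by Minkowski's inequality over the octaves, and the third by Cauchy--Schwarz over the octaves. For the last claim, apply the third with $\lambda/\vartheta$ in place of $\lambda$, and use
\[
s_{\lambda/\vartheta}^{-1/2}s_\lambda\le s_{\lambda/\vartheta}^{-1}s_\lambda=s_\lambda+(1-s_\lambda)/\vartheta .\qedhere
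\]
\end{proof}

Call a positive filter $w$ \emph{admissible} if $\log w$ is a concave function of $\log z$. Positive constants, powers of $z$, $s_\lambda$ and $1-s_\lambda$ are admissible, and so are their products. Put $\Gamma(b):=\eta\,(b^{-a/2}+b^{-a}/\sqrt T)$.

\begin{lemma}\label{lm:noise}
Fix $\kappa>0$. With overwhelming probability, the following hold simultaneously for all $k,l\le T^D$, all $b\in[T^{-\beta},1]$ and all admissible $w$:
\begin{align*}
w\le s_b^2\quad&\Longrightarrow\quad\Big|\sum_jw(z_j)\big(\xi_{k,j}\xi_{l,j}-\eta1_{k=l}\big)\Big|\le T^\kappa\,\Gamma(b),\\
w\le z^rs_b\quad&\Longrightarrow\quad\Big|\sum_jw(z_j)\,\theta_j\xi_{k,j}\Big|\le T^\kappa\,\Gamma(b)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
For an integer $J\ge1$, put $\Phi(J):=\sqrt J+J/\sqrt T$ and
\[
X_{kl}(J):=\sum_{j\le J}\big(\xi_{k,j}\xi_{l,j}-\eta1_{k=l}\big),\qquad Y_k(J):=\sum_{j\le J}z_j^r\theta_j\xi_{k,j}.
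\]
Let $G_k$ be the empirical Gram matrix of $\phi_1,\dots,\phi_J$ on the training inputs of step $k$. It is an average of iid matrices with mean $I$, whose traces and Frobenius norms have size $J$. By Rosenthal's inequality, $\tr G_k-J$ and $\|G_k\|_F$ have size $\Phi(J)$.

Given the inputs, the vectors $(\xi_{k,j})_{j\le J}$ are independent with laws $N(0,\eta G_k)$. So $X_{kl}(J)$ has conditional mean $\eta(\tr G_k-J)1_{k=l}$ and conditional variance at most $2\eta^2\|G_k\|_F\|G_l\|_F$. By \eqref{eq:source}, $Y_k(J)$ is conditionally a centered Gaussian with variance $O(\eta\|G_k\|_F\log(2J))$. Apply hypercontractivity, Markov's inequality with a high moment, and a union bound. For any $\kappa'>0$, with overwhelming probability,
\[
|X_{kl}(J)|+Y_k(J)^2\le(TJ)^{\kappa'}\eta\,\Phi(J)\qquad\text{for all }k,l\le T^D\text{ and all }J\ge1 .
\]

Let $w\le s_b^2$ be admissible, and write $w=\int_0^11\{w>y\}\,\mathrm dy$. Since $w$ is unimodal, each set $\{j:w(z_j)>y\}$ is an interval of integers. It is contained in $[1,Cb^{-a}y^{-a/2}]$. The sum over this interval is a difference of two values of $X_{kl}$, with $X_{kl}(0)=0$. As $b^{-a}\le T$, its absolute value is at most
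\[
CT^{2\kappa'}\,\Gamma(b)\,y^{-a(1+\kappa')/2}.
\]
For small $\kappa'$ this is integrable on $(0,1)$, which proves the first claim.

For the second claim, apply the same argument to $Y_k$ and the admissible filter $z^{-r}w\le s_b$. Its level sets lie in $[1,C(by)^{-a}]$, so the integrand is at most $CT^{\kappa'}\Gamma(b)^{1/2}y^{-a(1+\kappa')/2}$. In both cases the sum and the integral may be exchanged, because $\|s_1^{1/2}\xi_k\|<\infty$ almost surely and $\|z^rs_1^{1/2}f_0\|<\infty$.
\end{proof}

\end{document}
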